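\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rev}{\operatorname{Rev}}
\newcommand{\Eq}{E_{\downarrow}}

\begin{document}
\title{On Risk Aversion in Pay-as-Bid Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With known values, higher first-price bids are safer, and greater risk aversion raises symmetric equilibrium bids. I ask what remains when a bid is a curve. Safety ranks no two Lipschitz, strictly decreasing curves below value. Yet at any fixed belief, a strictly more risk-averse bidder offers a weakly larger total payment for every inframarginal quantity, provided the requirement that bids slope down does not bind. In smooth symmetric equilibrium, with commonly known values and random supply, this force is guaranteed to prevail only when bidders start out risk neutral. Indeed, any increase in a positive coefficient of constant absolute risk aversion takes the seller from almost all of the surplus to almost none in some market with many bidders. In the same model I compute the largest factor by which random supply can outperform fixed supply. With \(n\) bidders, it exceeds one if and only if marginal utility can fall by more than a fraction \(1/n\).
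\end{abstract}
\maketitle

\noindent\textbf{\textit{JEL Classifications:}} D44; D81

\section{Introduction}

Treasury securities, electricity and import quotas are often traded in pay-as-bid auctions. A participant names a price for each unit and pays that price on each unit she wins. The format is the multi-unit counterpart of the first-price auction, so it is tempting to carry over the best-known prediction about risk in that auction: the more risk averse the bidders, the higher the bids.\footnote{See \citet{holt}, \citet{rs} and \citet{mr}.}

\citet{pw26} split that prediction into two steps. First, when a bidder knows her value and her outside option, a higher bid is \emph{safer} than a lower one: whatever her belief, if she prefers the higher bid, she still does after becoming more risk averse. Second, this force carries over to symmetric equilibrium. Their multi-unit extension keeps unit demand, so a bid remains a number. This paper asks what happens to each step when a bid is a curve. Which curves are safer? What, if anything, does a more risk-averse bidder reliably do more of? And does equilibrium follow?

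The first step survives in a different form. The safety relation itself falls silent: it ranks no two Lipschitz, strictly decreasing curves below value. The optimal bid for a given unit can also fall with risk aversion. What rises is the \emph{total payment} offered for each inframarginal quantity (Theorem~\ref{thm:pay}). This holds for every strict increase in risk aversion and for every belief at which the requirement that bids slope down does not bind. For a price taker it never binds. When it does bind, the conclusion can be reversed.\footnote{The closest earlier analysis I know is \citet{nw}, who study bid shading by risk-averse price takers. To my knowledge, their benchmark is risk neutrality. \citet{hafner} derives optimality conditions for step bids under constant absolute risk aversion and uses them for estimation. The last step of my proof uses the integral condition of \citet{ds} and an integration by parts familiar from \citet{qs}.}

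The second step fails. I study smooth symmetric equilibria in the standard model with commonly known values and random supply.\footnote{For risk-neutral bidders, see \citet{holmberg}, \citet{acprw} and \citet{pycia}; the last of these proves uniqueness and gives a general formula for equilibrium bids. \citet{wz} allow risk aversion when the good's value is uncertain, and \citet{cno} study risk-averse price takers who bid for risky bonds. Here values are certain, and the only risk is how much one wins.} If bidders start out risk neutral, risk aversion raises every bid. From \emph{every} other starting point, some increase in risk aversion lowers revenue in some market with many bidders (Theorem~\ref{thm:iff}). The reversal needs neither multiple equilibria nor wealth effects, and it can be as large as possible. Under constant absolute risk aversion (CARA) there is at most one smooth symmetric equilibrium. For any two positive coefficients, there is a market with many bidders in which the seller collects almost all of the surplus from the less risk-averse population and almost none from the more risk-averse one (Theorem~\ref{thm:cara}). The reason is that bidders who compete harder for late units remove the profit risk against which their early bids were insurance.

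Finally, I measure what the insurance motive can be worth to the seller. \citet{pycia} show that a seller who faces risk-neutral bidders does best to fix and announce the supply. For every number of bidders \(n\) and every smooth concave utility, Theorem~\ref{thm:gamma} gives the exact supremum, across markets, of the ratio of random-supply revenue to the best fixed-supply revenue. It depends on the utility only through \(\lambda=u'(\infty)/u'(0)\). For a seller who knows the values, fixed supply remains optimal in all markets if and only if \(\lambda\ge 1-1/n\). Under CARA the potential gain from randomizing is unbounded.\footnote{That a seller can profit by exposing risk-averse buyers to risk goes back to \citet{matthews} and \citet{mr}. \citet{mm} make the point for a concealed number of bidders, and \citet{lt} for a hidden reserve price.}

\section{Auxiliary Results}

An action \(a\) pays \(X_a(\theta)\) in state \(\theta\). Following \citet{pw23}, \(a\) is \emph{safer} than \(b\) if every belief at which an expected-utility maximizer weakly prefers \(a\) to \(b\) keeps this property after any strictly increasing, concave transformation of her utility. I need their characterization only for finitely many states.

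\begin{theorem}[Theorem 3.1 in \citet{pw23}]\label{thm:safety}
Let the state space be finite, and let neither of \(a,b\) dominate the other. Then \(a\) is safer than \(b\) if and only if
\[
X_b(\theta')\ge X_a(\theta)\quad\text{and}\quad X_a(\theta')\ge X_b(\theta)
\]
whenever \(X_a(\theta)>X_b(\theta)\) and \(X_a(\theta')<X_b(\theta')\).
\end{theorem}

The inequalities remain necessary on any state space, since a belief may be concentrated on two states.

Throughout, a \emph{utility} is a concave \(C^2\) function \(u\colon\mathbb R\to\mathbb R\) with \(u'>0\). A utility \(\hat u\) is \emph{strictly more risk averse} than \(u\) if \(\hat u'/u'\) is strictly decreasing.

\section{Bidding and Risk Aversion}\label{sec:bid}

Consider one bidder whose belief is held fixed. Her marginal value \(v\colon[0,\bar q]\to\mathbb R_+\) is known, continuous and nonincreasing, and her outside option is zero. A state \(\theta\) specifies a nondecreasing residual supply curve \(\gamma_\theta\colon[0,\bar q]\to[0,\infty]\), jointly measurable in \((\theta,q)\). A \emph{bid curve} is a nonincreasing \(b\) with \(0\le b\le v\), and it wins unit \(q\) if \(b(q)\ge\gamma_\theta(q)\). Write
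\[
P_b(q)\coloneqq\int_0^q b,\qquad \pi_b(q)\coloneqq\int_0^q(v-b),\qquad X_b(\theta)\coloneqq\int_0^{\bar q}(v-b)\one\{\gamma_\theta\le b\}
\]
for the payment offered for quantity \(q\), the profit from winning that quantity, and the realized payoff.

\subsection{Safety}

\begin{proposition}\label{prop:silent}
Suppose every nondecreasing residual supply curve is a state. Let \(a\neq b\) be Lipschitz, strictly decreasing bid curves that lie strictly below \(v\) on \([0,\bar q)\). Then neither is safer than the other.
\end{proposition}

The proof is in Appendix~\ref{a:silent}. With one indivisible unit, a higher bid helps only where the bidder would have earned nothing, and hurts only where she would have earned the most. With a curve, gains and losses are interleaved. The bidder may pay more for a small allocation that she would have won anyway, while gaining units in states where she already does well.

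\subsection{Payments}

Optimal curves can nonetheless be compared. Fix a belief \(\mu\) and let \(H(q,p)\coloneqq\mu(\gamma_\theta(q)\le p)\). For any measurable \(c\) with \(0\le c\le v\), monotone or not, define \(\pi_c\) and \(X_c\) as above and set
\[
J_u(c)\coloneqq\int_0^{\bar q}H(q,c(q))\,u'(\pi_c(q))\,(v(q)-c(q))\,dq.
\]
In each state, the profit accumulated on units before \(q\) is at most \(\pi_c(q)\). It equals \(\pi_c(q)\) if \(c\) is nonincreasing and wins unit \(q\). As \(u\) is concave,
\begin{equation}\label{eq:J}
\E u(X_c)\ge u(0)+J_u(c),\quad\text{with equality if \(c\) is a bid curve.}
\end{equation}

\begin{definition}
A bid curve \(b\) is an \emph{unironed optimum} for \(u\) if it maximizes \(J_u\) over all measurable \(c\) with \(0\le c\le v\). A quantity \(q\) is \emph{inframarginal} under \(b\) if \(\mu(X_b>\pi_b(q))>0\).
\end{definition}

Thus an unironed optimum is one at which the downward-slope requirement does not bind. A quantity is inframarginal if the bidder sometimes earns a profit on units beyond it.

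\begin{lemma}\label{lem:taker}
If the bidder is a price taker, so that \(\gamma_\theta\) is almost surely constant in \(q\), then every optimal bid curve is an unironed optimum.
\end{lemma}
\begin{proof}
Let \(c^*\) be the nonincreasing rearrangement of \(c\). It is a bid curve, because \(c\le v\) and \(v\) is nonincreasing. At any price, \(c\) and \(c^*\) win the same quantity and pay the same amount, but \(c^*\) wins the most valuable units. Hence \(X_{c^*}\ge X_c\), and \eqref{eq:J} gives \(J_u(c^*)\ge J_u(c)\).
\end{proof}

\begin{theorem}\label{thm:pay}
Fix any belief, and let \(\hat u\) be strictly more risk averse than \(u\). If \(b\) and \(\hat b\) are unironed optima for \(u\) and \(\hat u\), then \(P_{\hat b}(q)\ge P_b(q)\) for every \(q\) that is inframarginal under \(b\).
\end{theorem}

Here is the idea; the proof is in Appendix~\ref{a:pay}. Suppose the more risk-averse bidder offers less over some range of quantities. The less risk-averse bidder could copy her from the start of that range up to any point in it, and chooses not to. Together, these refusals show that on this range her own bids produce a distribution of utility that is better in the sense of second-order stochastic dominance. But then the more risk-averse bidder should copy \emph{her}.

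Payments cannot be replaced by bids in the theorem. Let \(v\equiv1\) on \([0,24]\), and let a price taker face the prices \(2/3\), \(1/2\) and \(0\) with probabilities \(\alpha_1,\alpha_2,\alpha_3\). She bids these prices on \(q_1,q_2,q_3\) units and earns \(x_1=q_1/3\), \(x_2=x_1+q_2/2\) or \(x_3=x_2+q_3\). Since \(x_1+x_2+x_3=24\), a plan that equalizes the terms \(\alpha_ku'(x_k)\) is optimal. Let \(u\) have absolute risk aversion \(A(x)=e^{x-12}\), and choose \(\alpha\) so that \(x=(2,10,12)\) equalizes them. Because \(\int_6^7A<\int_2^{10}A\) and \(\int_7^{11}A<\int_{10}^{12}A\), there is a continuous \(\hat A>A\) with \(\int_6^7\hat A=\int_2^{10}A\) and \(\int_7^{11}\hat A=\int_{10}^{12}A\). Under \(\hat A\) the optimum is \(x=(6,7,11)\). The quantities move from \((6,16,2)\) to \((18,2,4)\), so the bids on units in \((20,22)\) fall from \(1/2\) to \(0\).

Nor can the word ``unironed'' be dropped. Let \(v\equiv1\) on \([0,2]\). Units in \([0,1]\) are free, and the rest either cost \(1/4\) or are unavailable, with equal probability. To compete for the later units the bidder must bid \(1/4\) on the free ones too. Her real choice is between bidding \(0\), which earns \(1\), and bidding \(1/4\), which earns \(3/4\) or \(3/2\). She bids \(1/4\) if risk neutral and \(0\) if sufficiently risk averse.

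\section{Equilibrium Analysis: Greater Risk Aversion}\label{sec:eq}

A \emph{market} has \(n\ge2\) bidders with a common, commonly known marginal value \(v\). On \([0,\bar q]\), \(v\) is nonnegative and \(C^1\) with \(v'<0\). Further units, which matter only off path, are worth at most \(v(\bar q)\). Supply is \(nQ\), where \(Q\in[0,\bar q]\) has a density \(f\) that is continuous and positive on \([0,\bar q)\). Bidders share a utility \(u\) and may submit any nonnegative, nonincreasing curves on \([0,n\bar q]\). The supply goes to the highest bids, with ties rationed pro rata, and winners pay their bids. Let
\[
S(q)\coloneqq\mathbb P(Q>q),\qquad \kappa\coloneqq1-\frac1n .
\]

\begin{assumption}
Attention is restricted to \emph{smooth symmetric} equilibria: all bidders submit the same curve \(b\), which is continuous on \([0,\bar q]\) and \(C^1\) with \(b'<0\) on \((0,\bar q)\).
\end{assumption}

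Let \(\Eq(u)\) be the set of such equilibrium curves, restricted to \([0,\bar q]\). In each of them every bidder receives \(Q\). Expected surplus per bidder is therefore \(W\coloneqq\E\int_0^Qv\) whatever the utility, and expected revenue per bidder is \(\Rev(b)\coloneqq\E P_b(Q)\).

Define the risk-adjusted probability of winning unit \(q\), up to scale, by
\[
\Lambda_b(q)\coloneqq\int_q^{\bar q}u'(\pi_b(x))f(x)\,dx.
\]
Call a continuous \(b\) a \emph{candidate} if
\begin{equation}\label{eq:rep}
v(q)-b(q)=\int_q^{\bar q}|v'(x)|\left(\frac{\Lambda_b(x)}{\Lambda_b(q)}\right)^{\kappa}dx\qquad\text{for all }q<\bar q.
\end{equation}
Under risk neutrality \(\Lambda_b\) is proportional to \(S\), and \eqref{eq:rep} is the formula of \citet{holmberg} and \citet{pycia}. Under risk aversion it is a fixed-point condition. Call \((v,f)\) \emph{regular} if \(\log|v'|\) and \(\log f\) are Lipschitz.

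\begin{lemma}\label{lem:eq}\leavevmode
\begin{enumerate}
\item Every \(b\in\Eq(u)\) is a candidate.
\item Every convex candidate belongs to \(\Eq(u)\).
\item If \((v,f)\) is regular, then \(\Eq(u)\neq\emptyset\) for all sufficiently large \(n\).
\item If \(u\) is CARA, then \(\Eq(u)\) has at most one element.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{a:eq}.\end{proof}

In the first-price auction, the equilibrium comparison of \citet{pw26} holds from any initial utility. Here it holds from risk neutrality alone.

\begin{theorem}\label{thm:iff}\leavevmode
\begin{enumerate}
\item Suppose \(u\) is affine on \([0,\infty)\). Then \(\hat b\ge b\) in every market, for every utility \(\hat u\), every \(b\in\Eq(u)\) and every \(\hat b\in\Eq(\hat u)\).
\item Suppose \(u\) is not affine on \([0,\infty)\). Then there are a strictly more risk-averse \(\hat u\) and a regular \((v,f)\) such that, for all sufficiently large \(n\), both equilibrium sets are nonempty and \(\Rev(\hat b)<\Rev(b)\) for every \(b\in\Eq(u)\) and every \(\hat b\in\Eq(\hat u)\).
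\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:cara}
Let \(u\) and \(\hat u\) be CARA with coefficients \(0<A<\hat A\), and let \(\varepsilon>0\). There is a regular \((v,f)\) such that, for all sufficiently large \(n\), the equilibrium sets are singletons, \(\Eq(u)=\{b\}\) and \(\Eq(\hat u)=\{\hat b\}\), and
\[
\Rev(b)>(1-\varepsilon)W,\qquad \Rev(\hat b)<\varepsilon W .
\]
\end{theorem}

The proofs are in Appendices~\ref{a:iff} and~\ref{a:cara}. For intuition, let supply be low, medium or high, so that each bidder receives one, two or three blocks. The first block holds nearly all of the surplus, and low supply is rare. A bidder bids high on the first block only if she fears the low state. She fears it only if the second block is profitable, since that is what leaves her relatively poor when supply is low.

Now make everyone more risk averse. Each bidder insures against the medium state by bidding more for the second block. When all do so, the profit on that block disappears. The low state is then hardly worse than the medium state, so the bid for the first block collapses, and revenue with it. Theorem~\ref{thm:pay} misses this effect because it holds rivals' bids fixed.

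\section{Equilibrium Analysis: The Value of Supply Risk}\label{sec:design}

Now let a seller who knows \(v\) choose the distribution of \(Q\) on \([0,\bar q]\). If she announces a fixed supply \(nq\), bidders face no risk. A flat bid at \(v(q)\) is then an equilibrium for every utility, and it is the outcome identified by \citet{pycia}. The fixed-supply benchmark is therefore
\[
R\coloneqq\max_{q\le\bar q}\,qv(q).
\]
Random supply forgoes some sales, but it creates a risk against which bidders insure by bidding more. The next result gives the exact limit of this tradeoff. Let \(\lambda\coloneqq\lim_{x\to\infty}u'(x)/u'(0)\in[0,1]\).

\begin{theorem}\label{thm:gamma}
Fix \(n\ge2\) and a utility \(u\). The supremum of \(\Rev(b)/R\), over all markets with \(n\) bidders and all \(b\in\Eq(u)\), equals
\[
\Gamma\coloneqq\sup_{K\ge1}\ \frac{1+\kappa\lambda(K-1)+\kappa(1-\lambda)\log K}{1+\lambda(K-1)} .
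\]
In particular, \(\Rev(b)\le R\) in all such markets and equilibria if and only if \(\lambda\ge1-1/n\), and the ratio is unbounded if and only if \(\lambda=0\).
\end{theorem}
\begin{proof}See Appendix~\ref{a:gamma}.\end{proof}

Two forces set the threshold. Market power makes a bidder act as though the hazard rate of supply were \(\kappa\) times its true value, which lowers bids. Risk aversion makes her act as though it were up to \(1/\lambda\) times its true value, which raises bids. Supply risk can pay exactly when \(\kappa/\lambda>1\). So for any utility that is not affine on \([0,\infty)\), the guarantee that fixed supply is optimal is lost once \(n>1/(1-\lambda)\).

\appendix
\section{Omitted Proofs}

\subsection{Proposition~\ref{prop:silent} Proof}\label{a:silent}
\begin{proof}
Let \(q_0\coloneqq\inf\{q\colon a(q)\ne b(q)\}<\bar q\) and \(x_0\coloneqq\pi_a(q_0)=\pi_b(q_0)\).

\begin{claim}
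For every \(\varepsilon>0\), some state has \(x_0<X_b<X_a<x_0+\varepsilon\).
\end{claim}
\begin{proof}
The state with \(\gamma=0\) on \([0,q]\) and \(\gamma=\infty\) afterward yields the payoffs \(\pi_a(q)\) and \(\pi_b(q)\). This settles the claim if \(\pi_a(q)>\pi_b(q)\) for \(q\) arbitrarily close to \(q_0\).

Otherwise, \(\int_{q_0}^{q_0+\delta}(a-b)\ge0\) for all small \(\delta>0\). As \(a-b\) does not vanish identically on \([q_0,q_0+\delta]\), its maximum \(d\) there is positive. Pick \(i\in(q_0,q_0+\delta]\) with \(a(i)-b(i)\ge d/2\), and let \(j\coloneqq i+d\sqrt\delta\). Since \(a\) is Lipschitz, \(a(j)\ge b(i)\) for small \(\delta\). Consider the state with \(\gamma=b(i)\) on \([0,j]\) and \(\gamma=\infty\) afterward. In it, \(b\) wins \([0,i]\) and \(a\) wins \([0,j]\). If \(m_0>0\) is a lower bound for \(v-a\) near \(q_0\), then
\[
X_a-X_b\ge m_0d\sqrt\delta-d\delta>0
\]
for small \(\delta\). Both payoffs exceed \(x_0\) and tend to \(x_0\) as \(\delta\to0\).
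\end{proof}

The claim also holds with \(a\) and \(b\) exchanged. So we can fix \(\theta\) with \(x_0<X_b(\theta)<X_a(\theta)\) and then find \(\theta'\) with \(X_a(\theta')<X_b(\theta')<X_b(\theta)\). By Theorem~\ref{thm:safety}, \(a\) is not safer than \(b\). By symmetry, \(b\) is not safer than \(a\).
\end{proof}

\subsection{Theorem~\ref{thm:pay} Proof}\label{a:pay}
\begin{proof}
Write \(\pi=\pi_b\), \(\hat\pi=\pi_{\hat b}\), \(T(x)=\mu(X_b>x)\) and \(\hat T(x)=\mu(X_{\hat b}>x)\). Let \(Y\) be the quantity won by \(b\), so that \(X_b=\pi(Y)\). Then \(H(q,b(q))=\mu(Y>q)\) for all but countably many \(q\). Wherever \(\pi'(q)>0\), the events \(Y>q\) and \(X_b>\pi(q)\) coincide. A change of variables thus gives, for every continuous \(g\),
\begin{equation}\label{eq:cov}\tag{A1}
\int_i^jH(q,b(q))\,g(\pi(q))\,\pi'(q)\,dq=\int_{\pi(i)}^{\pi(j)}T(x)g(x)\,dx,
\end{equation}
and likewise for \(\hat b\). Since \(T=0\) above \(\pi(\bar q)\), we have \(J_u(b)=\int_0^\infty Tu'\).

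Suppose that \(\hat\pi(q^*)>\pi(q^*)\) at an inframarginal \(q^*\). Let \(q_1\) be the last point before \(q^*\) at which \(\hat\pi=\pi\). Let \(q_2\) be the first such point after \(q^*\), or \(\bar q\) if there is none. Set \(x_1\coloneqq\hat\pi(q_1)\), \(x_2\coloneqq\hat\pi(q_2)\) and
\[
D(x)\coloneqq\int_{x_1}^x(T-\hat T)\,u'.
\]

\begin{claim}
On \([x_1,x_2]\), \(D\) is nonnegative and not identically zero.
\end{claim}
\begin{proof}
Any \(x\in[x_1,x_2]\) equals \(\hat\pi(i)\) for some \(i\in[q_1,q_2]\). Let \(\Delta\coloneqq x-\pi(i)\ge0\), and let \(c\) equal \(\hat b\) on \((q_1,i]\) and \(b\) elsewhere. Then \(\pi_c\) equals \(\pi\) on \([0,q_1]\), \(\hat\pi\) on \([q_1,i]\), and \(\pi+\Delta\) on \([i,\bar q]\). By \eqref{eq:cov},
\[
J_u(c)=\int_0^{x_1}Tu'+\int_{x_1}^x\hat Tu'+\int_x^\infty T(y-\Delta)u'(y)\,dy .
\]
Because \(J_u(b)\ge J_u(c)\) and \(T\) is nonincreasing,
\[
D(x)\ge\int_x^\infty\bigl(T(y-\Delta)-T(y)\bigr)u'(y)\,dy\ge0 .
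\]
Without the positive weight \(u'\), the last integral equals \(\int_{\pi(i)}^xT\). This is positive for \(i=q^*\), since \(T(\pi(q^*))>0\) and \(T\) is right-continuous. Hence \(D(\hat\pi(q^*))>0\).
\end{proof}

Now let \(\hat c\) equal \(b\) on \((q_1,q_2]\) and \(\hat b\) elsewhere. Either \(\pi(q_2)=x_2\), or else \(q_2=\bar q\) and \(T=0\) on \([\pi(q_2),x_2]\). In both cases \eqref{eq:cov} gives, with \(\psi\coloneqq\hat u'/u'\),
\[
J_{\hat u}(\hat c)-J_{\hat u}(\hat b)=\int_{x_1}^{x_2}(T-\hat T)\,\hat u'=\int_{x_1}^{x_2}\psi\,dD=\psi(x_2)D(x_2)+\int_{x_1}^{x_2}D\,d(-\psi).
\]
This is strictly positive by the claim, as \(D\) is continuous and \(\psi\) is positive and strictly decreasing. That contradicts the optimality of \(\hat b\). So \(\hat\pi(q^*)\le\pi(q^*)\), which is the same as \(P_{\hat b}(q^*)\ge P_b(q^*)\).
\end{proof}

\subsection{Lemma~\ref{lem:eq} Proof}\label{a:eq}
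\begin{proof}
Write \(m=v-b\), \(\pi=\pi_b\) and \(\Lambda=\Lambda_b\).

\emph{Part (1).} Let \(\eta\) be \(C^1\) with compact support in \((0,\bar q)\). For small \(|t|\), the curve \(c=b+t\eta\) is a feasible deviation, with expected utility
\[
u(0)+\int_0^{\bar q}S\left(\frac qn+\kappa\,b^{-1}(c(q))\right)du(\pi_c(q)).
\]
Differentiate at \(t=0\), and integrate by parts the term that comes from \(\pi_c\). The derivative is
\[
\int_0^{\bar q}\eta\left(-\frac{\kappa f\,u'(\pi)\,m}{b'}-\Lambda\right)dq .
\]
It vanishes for every \(\eta\), so
\begin{equation}\label{eq:ode}\tag{A2}
b'\Lambda=\kappa m\Lambda'\quad\text{on }(0,\bar q).
\end{equation}
This says that \((m\Lambda^\kappa)'=v'\Lambda^\kappa\). Since \(m\) is bounded and \(\Lambda(\bar q)=0\), integrating gives \eqref{eq:rep}.

Conversely, a candidate satisfies \eqref{eq:ode}. It has \(0<m\le v(0)\) on \([0,\bar q)\), hence \(b'<0\), and it has \(b(\bar q)=v(\bar q)\).

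\begin{claim}\label{cl:verify}
A candidate belongs to \(\Eq(u)\) if, for all \(q,y\in(0,\bar q)\) and \(z\coloneqq q+\kappa(y-q)\),
\begin{equation}\label{eq:soc}\tag{A3}
(y-q)\left(\frac{v(q)-b(y)}{m(z)}-\frac{|b'(y)|}{|b'(z)|}\right)\ge0 .
\end{equation}
\end{claim}
\begin{proof}
Let \(\Psi_q(y)\coloneqq(v(q)-b(y))\Lambda(z)\). By \eqref{eq:ode},
\[
\Psi_q'(y)=\Lambda(z)|b'(z)|\left(\frac{|b'(y)|}{|b'(z)|}-\frac{v(q)-b(y)}{m(z)}\right).
\]
So \eqref{eq:soc} implies that \(\Psi_q\) is maximized on \([0,\bar q]\) at \(y=q\), where it equals \(m(q)\Lambda(q)>0\).

Extend \(b\) by the constant \(v(\bar q)\) beyond \(\bar q\), and let one bidder deviate to any curve \(c\). Bids below \(v(\bar q)\) never win, so units beyond \(\bar q\) earn at most zero. For \(q<\bar q\), let \(b(y(q))\), with \(y(q)\in[0,\bar q]\), be the point of \([b(\bar q),b(0)]\) nearest to \(c(q)\). The deviator wins unit \(q\) only if \(nQ\ge q+(n-1)y(q)\), and she then earns at most \(v(q)-b(y(q))\) on it. Her payoff \(X\) therefore satisfies
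\[
\E\bigl[u'(\pi(Q))X\bigr]\le\int_0^{\bar q}\Psi_q(y(q))^+\,dq\le\int_0^{\bar q}m\Lambda=\E\bigl[u'(\pi(Q))\pi(Q)\bigr].
\]
Concavity gives \(u(X)\le u(\pi(Q))+u'(\pi(Q))(X-\pi(Q))\). Taking expectations, the deviation is unprofitable.
\end{proof}

\emph{Part (2).} If \(y>q\), then \(q<z<y\). The first ratio in \eqref{eq:soc} is at least one because \(v\) and \(b\) are decreasing. The second is at most one because \(b\) is convex. If \(y<q\), both inequalities are reversed. Claim~\ref{cl:verify} applies.

\emph{Part (3).} Consider the nondecreasing, \(v(0)\)-Lipschitz functions \(\pi\) with \(\pi(0)=0\). They form a compact convex subset of \(C[0,\bar q]\). Given \(\pi\), form \(\Lambda\), define \(m\) by the right side of \eqref{eq:rep}, and map \(\pi\) to \(q\mapsto\int_0^qm\). This maps the set into itself. It is continuous, because \(\pi_j\to\pi\) uniformly implies \(\Lambda_j/\Lambda\to1\) uniformly on \([0,\bar q)\). By Schauder's theorem a candidate exists, for every \(n\).

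Take any candidate and let \(w\coloneqq u'(\pi)f\). By regularity, \(\log w\) and \(\log|v'|\) are \(L\)-Lipschitz for some \(L\) that depends on neither \(n\) nor the candidate. Put \(q_s\coloneqq\bar q-s(\bar q-q)\) and \(\bar w(q)\coloneqq\int_0^1w(q_s)\,ds\), so that \(\Lambda(q)=(\bar q-q)\bar w(q)\). From \eqref{eq:rep} and \eqref{eq:ode},
\[
|b'(q)|=\frac{\kappa\,w(q)}{\bar w(q)^{1+\kappa}}\int_0^1s^\kappa\,|v'(q_s)|\,\bar w(q_s)^\kappa\,ds .
\]
Averaging positive functions preserves a common Lipschitz bound on their logarithms. So \(\log\bar w\) is \(L\)-Lipschitz and \(\log|b'|\) is \(5L\)-Lipschitz.

Let \(t\coloneqq|y-q|\). Since \(|y-z|=t/n\), the second ratio in \eqref{eq:soc} lies between \(e^{-5Lt/n}\) and \(e^{5Lt/n}\). Let \(\zeta\coloneqq\min|v'|/(2v(0))\). Since \(|z-q|\ge t/2\), the first ratio is at least \(1+\zeta t\) if \(y>q\), and at most \(1-\zeta t\) if \(y<q\). For all large \(n\), we have \(e^{5Lt/n}\le1+\zeta t\) and \(e^{-5Lt/n}\ge1-\zeta t\) for every \(t\in[0,\bar q]\). Claim~\ref{cl:verify} then applies.

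\emph{Part (4).} Let the coefficient be \(A\). The ratios in \eqref{eq:rep} are unchanged if \(u'(\pi(x))\) is replaced by \(\exp(A\int_x^{\bar q}m)\). Take two candidates with margins \(m_1,m_2\), and let \(e(q)\coloneqq\int_q^{\bar q}|m_1-m_2|\). For \(x\ge q\), the logarithms of their two values of \((\Lambda(x)/\Lambda(q))^\kappa\) differ by at most \(2Ae(q)\). So do the values themselves, as both are at most one. Hence \(|m_1(q)-m_2(q)|\le2Av(0)e(q)\), and Gronwall's inequality gives \(e\equiv0\).
\end{proof}

\subsection{Theorem~\ref{thm:iff} Proof}\label{a:iff}

The negative results use markets that approximate three supply levels. Let \(\bar q=3\), and fix numbers
\[
v_1>v_2>v_3=0,\qquad\sigma_1>0,\qquad0<\sigma_2<v_1-v_2,\qquad0<\sigma_3<v_2 .
\]
There is a \(C^2\) function \(v\) with \(v'<0\), \(v(k)=v_k\) and \(\int_{k-1}^k(v-v_k)=\sigma_k\). Indeed, pick \(v_0>v_1+\sigma_1\), and let \(-v'\) be smooth and positive with mass \(v_{k-1}-v_k\) on \([k-1,k]\) and first moment \(\sigma_k\) about \(k-1\). Fix also positive probabilities \(\alpha_1,\alpha_2,\alpha_3\) that sum to one.

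A \emph{three-point solution} for a utility \(u\) consists of prices \(p_k\) and payoffs \(x_k\) such that, with \(x_0=0\) and \(w_k\coloneqq\alpha_ku'(x_k)\),
\begin{equation}\label{eq:three}\tag{A4}
p_k=\frac{\sum_{l\ge k}w_lv_l}{\sum_{l\ge k}w_l},\qquad x_k=x_{k-1}+\sigma_k+v_k-p_k\qquad(k=1,2,3).
\end{equation}
Let \(W_0\coloneqq\sum_k\alpha_k\int_0^kv\). The revenue of a solution is \(\sum_k\alpha_k(p_1+\dots+p_k)=W_0-\sum_k\alpha_kx_k\).

\begin{lemma}\label{lem:three}
Fix these data, two utilities and \(\varepsilon>0\). There is a density \(f\), with \((v,f)\) regular and \(|W-W_0|<\varepsilon\), such that the following holds for both utilities and all sufficiently large \(n\). A smooth symmetric equilibrium exists, and each one has revenue within \(\varepsilon\) of that of some three-point solution for the same utility.
\end{lemma}
\begin{proof}
Take smooth positive densities \(f_j\) on \([0,3]\) that converge weakly to the distribution with mass \(\alpha_k\) at \(k\). Their surpluses converge to \(W_0\). By Lemma~\ref{lem:eq}(3), there is \(N_j\ge j\) such that both equilibrium sets under \(f_j\) are nonempty for \(n\ge N_j\).

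Suppose the lemma fails. Then, for one of the utilities and along a subsequence, there are \(n_j\ge N_j\) and equilibria \(b_j\) whose revenues are at least \(\varepsilon\) away from that of every three-point solution. By the Arzel\`a--Ascoli theorem, we may assume that \(\pi_{b_j}\to\pi\) uniformly. Set \(x_k\coloneqq\pi(k)\), and define \(w_k\) and \(p_k\) from these payoffs as in \eqref{eq:three}.

For \(q\in(k-1,k)\), we have \(\Lambda_{b_j}(q)\to\Lambda_k\coloneqq\sum_{l\ge k}w_l>0\). Also \(\kappa\to1\). Dominated convergence in \eqref{eq:rep} gives
\[
v(q)-b_j(q)\to v(q)-v_k+\sum_{l>k}(v_{l-1}-v_l)\frac{\Lambda_l}{\Lambda_k}=v(q)-p_k .
\]
Integrating over \((k-1,k)\) yields the second equation in \eqref{eq:three}. So \((p,x)\) is a three-point solution, and \(\Rev(b_j)\to W_0-\sum_k\alpha_kx_k\). This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
\emph{Part (1).} Candidates have nonnegative, nondecreasing profits. So \(\Lambda_b\) is proportional to \(S\), while
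\[
\Lambda_{\hat b}(x)/S(x)=\E[\hat u'(\pi_{\hat b}(Q))\mid Q>x]
\]
is nonincreasing. Hence \(\Lambda_{\hat b}(x)/\Lambda_{\hat b}(q)\le\Lambda_b(x)/\Lambda_b(q)\) for \(x\ge q\), and \eqref{eq:rep} gives \(\hat b\ge b\).

\emph{Part (2).} Choose \(C>0\) with \(u''(C)<0\). For small \(\delta>0\), set
\[
v_1=C/\delta^2,\quad v_2=1/\delta,\quad\sigma_1=\sigma_2=\delta,\quad\sigma_3=C+2,\quad\alpha_2=\delta^2,\quad\alpha_3=\delta^3 .
\]
Take a three-point solution for any utility \(\tilde u\). Its payoffs increase in \(k\), so \(r_k\coloneqq\tilde u'(x_k)/\tilde u'(x_{k-1})\le1\). By \eqref{eq:three}, \(x_3-x_2=C+2\), and
\[
x_2-x_1=\delta+\frac{r_3}{1+\delta r_3},\qquad
x_1=\delta+(v_1-p_2)\frac{w_2+w_3}{w_1+w_2+w_3}=Cr_2+O(\delta).
\]
The payoffs are thus bounded, and expected profit \(\sum_k\alpha_kx_k\) is \(x_1+O(\delta)\), uniformly over solutions. Every limit point of \((x_1,x_2)\) as \(\delta\to0\) satisfies
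\begin{equation}\label{eq:limit}\tag{A5}
x_1=C\,\frac{\tilde u'(x_2)}{\tilde u'(x_1)},\qquad x_2-x_1=\frac{\tilde u'(x_2+C+2)}{\tilde u'(x_2)},
\end{equation}
with \(0\le x_1\le C\) and \(x_1\le x_2\le C+1\).

First let \(\tilde u=u\). The solutions of \eqref{eq:limit} in this range form a compact set. None has \(x_1=C\), because \(x_2>x_1\) would then give \(u'(x_2)<u'(x_1)\). So there is \(\eta>0\) such that all of them have \(x_1\le C-3\eta\).

Next define \(\hat u\) by \(\hat u'=\psi u'\), where \(\psi\) is smooth, positive and strictly decreasing, with
\[
\psi(C+1)\ge(1-\xi)\psi(0),\qquad\psi(C+2)\le\xi\,\psi(C+1).
\]
For \(\tilde u=\hat u\), \eqref{eq:limit} gives \(x_2-x_1\le\xi\). Therefore
\[
x_1\ge C(1-\xi)\min_{x\in[0,C]}\frac{u'(x+\xi)}{u'(x)}\ge C-\eta
\]
once \(\xi>0\) is small enough. Fix such a \(\xi\).

For small \(\delta\), every three-point solution for \(\hat u\) then has expected profit at least \(\eta\) above, and so revenue at least \(\eta\) below, every three-point solution for \(u\). Apply Lemma~\ref{lem:three} with \(\varepsilon=\eta/3\).
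\end{proof}

\subsection{Theorem~\ref{thm:cara} Proof}\label{a:cara}
\begin{proof}
For large \(t\), let \(M\coloneqq e^{(A+\hat A)t/2}\), and use the three-point data
\[
v_1=M^2,\quad v_2=M,\quad\sigma_1=\sigma_2=1/t,\quad\sigma_3=t,\quad\alpha_1=1/t,\quad\alpha_2=\alpha_3 .
\]
For the coefficient \(a\in\{A,\hat A\}\), \eqref{eq:three} gives \(p_3=0\), \(x_3-x_2=t\), and
\[
x_2-x_1=\frac1t+\frac{M}{1+e^{at}},\qquad\frac{w_1}{w_2+w_3}=\frac{\alpha_1\,e^{a(x_2-x_1)}}{\alpha_2\,(1+e^{-at})} .
\]
Let \(t\to\infty\). If \(a=A\), then \(x_2-x_1\) grows exponentially, so the last ratio tends to infinity and \(p_1/M^2\to1\). If \(a=\hat A\), then \(x_2-x_1\to0\), so the ratio tends to zero and \(p_1/M^2\to0\).

Revenue lies in \([p_1,p_1+M]\), and \(W_0/M^2\to1\). The seller's share of \(W_0\) therefore tends to one under \(A\) and to zero under \(\hat A\). Fix a large \(t\) and apply Lemma~\ref{lem:three} with a small enough tolerance. Uniqueness is Lemma~\ref{lem:eq}(4).
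\end{proof}

\subsection{Theorem~\ref{thm:gamma} Proof}\label{a:gamma}
\begin{proof}
Normalize \(u'(0)=1\), and let \(G(K)\) be the fraction in the definition of \(\Gamma\). Note that \(G(1)=1\).

\emph{Upper bound.} If \(\lambda=0\) then \(\Gamma=\infty\), so assume \(\lambda>0\). Let \(b\in\Eq(u)\) and \(\Lambda=\Lambda_b\). Integrating \eqref{eq:rep} by parts gives \(b(q)=\Lambda(q)^{-\kappa}\int_q^{\bar q}v\,d(-\Lambda^\kappa)\). Since \(\Rev(b)=\int Sb\) and \(xv(x)\le R\), Fubini's theorem yields
\begin{equation}\label{eq:upper}\tag{A6}
\Rev(b)=\int_0^{\bar q}v(x)\left(\int_0^x\frac{S}{\Lambda^\kappa}\right)d(-\Lambda^\kappa)(x)\le R\int_0^{\bar q}\sup_{q\le x}\frac{S(q)}{\Lambda(q)^\kappa}\,d(-\Lambda^\kappa)(x).
\end{equation}
Let \(\ell_1\coloneqq\Lambda(0)\in[\lambda,1]\). If \(\ell_1=1\), then \(\Lambda=S\) and \eqref{eq:upper} gives \(\Rev(b)\le R\). Otherwise write \(1-\ell_1=(1-\lambda)s\) with \(s\in(0,1]\).

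As \(\lambda\le u'(\pi_b)\le1\), we have \(\Lambda\ge\lambda S\) and \(\ell_1-\Lambda\le1-S\). That is,
\[
S\le\tau(\Lambda),\quad\text{where}\quad\tau(\ell)\coloneqq\min\{\ell/\lambda,\ \ell+(1-\lambda)s\}.
\]
The function \(\tau\) has its kink at \(\ell=\lambda s\), and \(\tau(\ell_1)=1\). Let \(h(\ell)\coloneqq\tau(\ell)\ell^{-\kappa}\), which increases on \((0,\lambda s]\). The supremum in \eqref{eq:upper} is at most \(h(\ell_1)+\int_{\Lambda(x)}^{\ell_1}(-h')^+\). Use Fubini's theorem again and substitute \(t=\ell+(1-\lambda)s\):
\[
\frac{\Rev(b)}R\le1+\int_{\lambda s}^{\ell_1}\ell^\kappa(-h'(\ell))^+\,d\ell=1+\int_s^1\left(\frac{\kappa t}{t-(1-\lambda)s}-1\right)^+dt .
\]
The term in parentheses decreases in \(t\). So we may drop the positive part after lowering the upper limit to some \(t_0\in[s,1]\). Define \(K\ge1\) by \(t_0=s(1+\lambda(K-1))\). The integral then equals
\[
s\bigl(\kappa(1-\lambda)\log K-(1-\kappa)\lambda(K-1)\bigr)=t_0\,(G(K)-1)\le\Gamma-1 .
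\]
Hence \(\Rev(b)\le\Gamma R\).

\emph{Lower bound.} Fix \(K>1\) and \(\varepsilon\in(0,1)\). Define \(s\), \(\rho\) and \(Z\) by
\[
s=\frac1{1+\lambda(K-1)},\qquad\rho=\frac{\varepsilon}{\kappa(1-\varepsilon)},\qquad(1+Z)^\rho=K .
\]
For each large \(Y\) we build a market with \(\bar q=1\). Let \(c\coloneqq(\log Y)^{-1/2}\) and \(\eta\coloneqq(\log Y)^{-2}\), and put
\[
g(q)\coloneqq\frac1{q+q_0}-\frac1{1+q_0},\qquad\chi(y)\coloneqq\eta+\frac{(1-\eta)y}{y+Y},\qquad B(y)\coloneqq\varepsilon\int_0^y\chi .
\]
Here \(q_0>0\) is chosen so that \(g(0)=YZ\); thus \(q_0YZ\to1\) as \(Y\to\infty\). Define
\[
b\coloneqq c\,(1+B(g)),\qquad v\coloneqq b+c(1-\varepsilon)g,\qquad
\Lambda\coloneqq\left(\frac g{YZ}\right)^{\rho\eta}\left(\frac{g+Y}{YZ+Y}\right)^{\rho(1-\eta)},
\]
and let \(f\) be the density proportional to \(-\Lambda'/u'(\pi_b)\).

\begin{claim}
This is a market, \(b\in\Eq(u)\), and \(R=c\).
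\end{claim}
\begin{proof}
We have \(v'<0\) on \([0,1]\). The function \(-\Lambda'/u'(\pi_b)\) is continuous and positive on \([0,1)\). It is integrable because \(\Lambda\) falls from \(1\) to \(0\) and \(\pi_b\) is bounded. By construction, \(\Lambda_b\) is proportional to \(\Lambda\).

Since \(\Lambda'/\Lambda=\rho\chi(g)g'/g\) and \(b'=c\varepsilon\chi(g)g'\), equation \eqref{eq:ode} holds, so \(b\) is a candidate. It is convex, because \(g\) is convex and \(B\) is convex and increasing. Lemma~\ref{lem:eq}(2) gives \(b\in\Eq(u)\). Finally, \(\chi\le1\) implies \(v(q)\le c(1+g(q))\le c/q\), with equality at \(q=1\).
\end{proof}

Let \(Y\to\infty\). For \(z\in(0,Z)\), define \(q_z\) by \(g(q_z)=Yz\). Then \(q_z+q_0\le1/(Yz)\), and
\[
\Lambda(q_z)\to\frac{(1+z)^\rho}K,\qquad\pi_b(q_z)\le c\log\frac{q_z+q_0}{q_0}\to0 .
\]
For fixed \(q\in(0,1)\), using \(\eta\log Y\to0\) and \(c\log Y\to\infty\),
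\[
\Lambda(q)\to\frac1K,\qquad\pi_b(q)\ge c(1-\varepsilon)\left(\log\frac q{q_0}-1\right)\to\infty .
\]
Write \(S=N/N(0)\), where \(N(q)\coloneqq\int_q^1(-\Lambda')/u'(\pi_b)\). These limits give
\[
N(0)-N(q_z)\to1-\frac{(1+z)^\rho}K,\qquad N(q)\to\frac1{\lambda K}\in(0,\infty] .
\]

Suppose \(\lambda>0\). Using \(N(q_z)\le\Lambda(q_z)/\lambda\) and letting \(z\downarrow0\), we get
\[
\limsup N(0)\le1-\frac1K+\frac1{\lambda K}=\frac1{\lambda Ks}.
\]
Also \(N(q_z)\ge N(q)+\Lambda(q_z)-\Lambda(q)\) once \(q_z<q\). Therefore
\begin{equation}\label{eq:S}\tag{A7}
\liminf S(q)\ge s,\qquad\liminf S(q_z)\ge s\bigl(1-\lambda+\lambda(1+z)^\rho\bigr).
\end{equation}
If \(\lambda=0\), the second inequality still holds, because \(N(q_z)\to\infty\) while \(N(0)-N(q_z)\) stays bounded.

Now
\[
\frac{\Rev(b)}R=\int_0^1S+I,\quad\text{where}\quad I\coloneqq\int_0^1S\,B(g)=\int_0^Z\frac{S(q_z)\,Y\,B(Yz)}{\bigl(Yz+(1+q_0)^{-1}\bigr)^2}\,dz .
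\]
We have \(B(Yz)/Y\to\varepsilon(z-\log(1+z))\). Apply Fatou's lemma with \eqref{eq:S}, and substitute \(r=\rho\log(1+z)\):
\[
\liminf_{Y\to\infty}I\ge\kappa(1-\varepsilon)s\int_0^{\log K}(1-\lambda+\lambda e^r)\,\omega\bigl(e^{r/\rho}-1\bigr)\,dr,
\]
where \(\omega(z)\coloneqq(1+z)(z-\log(1+z))/z^2\) is positive and tends to one as \(z\to\infty\).

Finally let \(\varepsilon\to0\), so that \(\rho\to0\). By Fatou's lemma once more, the lower limit of the right side is at least
\[
\kappa s\bigl((1-\lambda)\log K+\lambda(K-1)\bigr)=G(K)-s.
\]
If \(\lambda>0\), \eqref{eq:S} also gives \(\liminf\int_0^1S\ge s\). The supremum of \(\Rev(b)/R\) is then at least \(G(K)\) for every \(K>1\), and so at least \(\Gamma\). If \(\lambda=0\), it is at least \(\kappa\log K\) for every \(K>1\), and so it is infinite.

\emph{The thresholds.} We have \(G(K)>1\) exactly when \(\kappa(1-\lambda)\log K>(1-\kappa)\lambda(K-1)\). This holds for some \(K\) if and only if \(\kappa(1-\lambda)>(1-\kappa)\lambda\), that is, \(\lambda<\kappa\). And \(G\) is bounded if and only if \(\lambda>0\).
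\end{proof}

\end{document}
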